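# The price of one subsample for all quantile levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well one set of subsampling probabilities can serve all quantile levels in $[\delta,1-\delta]$. Its price is the largest ratio, over these levels, of its asymptotic L-optimality criterion to that of the probabilities tailored to the level. The universal probabilities of Wang and Ma have price at most $1/\{4\delta(1-\delta)\}$, and we determine how far this can be reduced. If the linear quantile model holds at these levels, we find the smallest price exactly, and it is asymptotic to $\frac14\log(1/\delta)$. If the model may be misspecified and has at least one slope, the Wang–Ma probabilities are exactly minimax. If, in that case, the covariates, the response and its conditional density are uniformly bounded, the worst-case price has order $\delta^{-1/3}$ in every fixed dimension. This rests on a sharp, dimension-free maximal inequality for crossing regression quantiles. The lower bounds extend, in a local minimax sense, to sequential sampling and to all estimators that use only the sampled observations. For bounded covariates, one two-step algorithm attains all three orders.

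## 1 Introduction

A quantile regression is seldom fitted at only one level. When the data are too large to fit repeatedly, one would like to draw a single subsample and use it at every level of interest. Efficient subsampling probabilities, however, depend on the level, because they favor the few observations on the outer side of the fitted hyperplane.

Wang and Ma (2021) derived the L- and A-optimal probabilities for a given level; see also Ting and Brochu (2017). Later work covers Poisson sampling (Ai et al., 2021), functional covariates (Yan et al., 2022) and longitudinal data (Li et al., 2026). Yuan et al. (2022) treat composite quantile regression, where several levels estimate one common slope. For separate fits at several levels, Wang and Ma (2021, Section 4) proposed universal probabilities $\pi_i^U\propto\|x_i\|$, which ignore the responses. They called these sub-optimal and reported a mild loss in simulations. To our knowledge, the best universal probabilities and their unavoidable loss have not been determined.

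In this paper we answer this question for the L-optimality criterion. With $p\ge2$ coefficients and levels in $[\delta,1-\delta]$, the results are as follows.

| Distributions | Smallest possible price |
|---|---|
| Linear quantile model correct | explicit, and $\sim\frac14\log(1/\delta)$ |
| Bounded covariates, response and conditional density | worst case of order $\delta^{-1/3}$ |
| No uniform bounds | worst case exactly $1/\{4\delta(1-\delta)\}$ |

For example, under a correct model, one subsample of size about $2.2n$ has the covariance matrix of an L-optimal subsample of size $n$ at every level from 0.01 to 0.99. With $\pi^U$ the required size is $25.25n$.

The three cases differ because misspecified regression quantiles can cross. Each low quantile has few observations below it, but these observations can change completely as the level moves. For a bounded response with bounded conditional density, we show that the probability of lying below *some* regression quantile of level at most $t$ is $O(t^{2/3})$, whatever the dimension. In contrast, for the uniform distribution on a ball in $\mathbb R^p$, the union of all halfspaces of probability $t$ has probability of order $t^{2/(p+1)}$ (Bárány and Larman, 1988).

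Several ingredients are known. Our criterion is a standardized maximin criterion (Dette, 1997), and its dual is familiar from multivariate survey allocation (Bethel, 1989). Sampling by the largest relative contribution to any target is sensitivity sampling (Langberg and Schulman, 2010). The closest precedent for the first row of the table is the logarithmic overhead that Cohen (2015) obtained for monotone statistics of a scalar. What we add is the exact solution in the first row, the other two rows, and the maximal inequality.

Our lower bounds do not cover estimators that also use full-data totals, such as stratum sizes (Wang et al., 2026) or a full gradient (Su and Wang, 2024). All proofs are in the supplementary material.

## 2 Problem statement

### 2.1 Model

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent with distribution $P$, where $x\in\mathbb R^p$ has first coordinate 1. Write $F(\cdot\mid x)$ and $f(\cdot\mid x)$ for the conditional distribution function and density of $y$. With $\rho_\tau(e)=e\{\tau-I(e<0)\}$, the regression quantile $\beta(\tau)$ minimizes $E\{\rho_\tau(y-x^{\rm T}b)-\rho_\tau(y)\}$. Equivalently,
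$$
E(x\psi_\tau)=0,\qquad \psi_\tau=\tau-I\{y<x^{\rm T}\beta(\tau)\}. \tag{1}
$$
Let $T\subset(0,1)$ be a compact set of levels, and put $T_\delta=[\delta,1-\delta]$ for $0<\delta<1/2$.

**Assumption 1.**

(a) $\mu_3=(E\|x\|^3)^{1/3}$ is finite and $f$ is bounded.

(b) For each $\tau\in T$, $f(\cdot\mid x)$ is almost surely continuous at $x^{\rm T}\beta(\tau)$, and $D(\tau)=E[f\{x^{\rm T}\beta(\tau)\mid x\}xx^{\rm T}]$ is positive definite.

By convexity, $\beta(\tau)$ is then unique and continuous on $T$. We call the model *correct* on $T$ if $F\{x^{\rm T}\beta(\tau)\mid x\}=\tau$ almost surely for each $\tau\in T$. Otherwise $\beta(\tau)$ is the usual linear approximation (Angrist et al., 2006).

### 2.2 The price of universal subsampling

Draw $n$ observations with replacement using probabilities $\pi_i$, and let $\tilde\beta(\tau)$ minimize $\sum_{i=1}^n\rho_\tau(y_i^*-b^{\rm T}x_i^*)/\pi_i^*$. The L-optimality criterion of Wang and Ma is the trace of
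$$
V_\pi(\tau)=\sum_{i=1}^N\frac{\psi_{\tau,i}^2x_ix_i^{\rm T}}{N^2\pi_i},
$$
the asymptotic covariance matrix of $\sqrt n\,D(\tau)\{\tilde\beta(\tau)-\beta(\tau)\}$. To first order, the first coordinate of $D(\tau)\{\tilde\beta(\tau)-\beta(\tau)\}$ is the coverage error of the fitted hyperplane.

If $\pi_i\propto g(x_i,y_i)$ for a positive integrable function $g$, the population version of $V_\pi(\tau)$ is
$$
V_g(\tau)=E(g)\,E(\psi_\tau^2xx^{\rm T}/g).
$$
Its trace is smallest for the L-optimal choice $g=\|x\||\psi_\tau|$. Denote the resulting matrix by $V_{\rm Lopt}(\tau)$. Its trace is $L(\tau)^2$, where $L(\tau)=E(\|x\||\psi_\tau|)$. Define
$$
r_g(\tau)=\frac{{\rm tr}\,V_g(\tau)}{L(\tau)^2},\qquad
\kappa(P,T)=\inf_g\sup_{\tau\in T}r_g(\tau).
$$
Thus $\kappa$ is the factor by which one subsample must be enlarged to match the level-specific subsamples throughout $T$. The function $g$ may depend on $P$.

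The next theorem gives a dual formula for $\kappa$ and shows that it also limits more general procedures.

**Theorem 1.** Under Assumption 1, the following hold.

(a) With $\lambda$ ranging over finitely supported distributions on $T$,
$$
\kappa(P,T)=\sup_\lambda\Gamma(\lambda)^2,\qquad
\Gamma(\lambda)=E\Big[\|x\|\Big\{\int\frac{\psi_\tau^2}{L(\tau)^2}\,\lambda(d\tau)\Big\}^{1/2}\Big]. \tag{2}
$$

(b) With $\pi$ allowed to depend arbitrarily on the full data, almost surely
$$
\liminf_{N\to\infty}\ \inf_\pi\ \sup_{\tau\in T}\ {\rm tr}\,V_\pi(\tau)/L(\tau)^2\ge\kappa(P,T).
$$

(c) Suppose $n$ observations are drawn in turn from a population $P'$. The $i$th has distribution proportional to $g_i\,dP'$, where $g_i\ge0$ may depend on the earlier draws. Let $\check\beta(\tau)$ be any estimator based on these draws. Then, for every $\epsilon>0$,
$$
\liminf_{n\to\infty}\ \sup_{|dP'/dP-1|\le\epsilon}\ \sup_{\tau\in T}\
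\frac{nE_{P'}\|D(\tau)\{\check\beta(\tau)-\beta_{P'}(\tau)\}\|^2}{L(\tau)^2}\ge\kappa(P,T).
$$

The distributions $P'$ in (c) need not satisfy the linear model, even if $P$ does.

## 3 Universal subsampling under the linear quantile model

Suppose that the model is correct. Then $U=F(y\mid x)$ is uniform and independent of $x$, and $\psi_\tau=\tau-I(U<\tau)$. The probabilities $\pi^U$ have $r_g(\tau)=1/\{4\tau(1-\tau)\}$.

To describe the best probabilities, let $0\le\gamma\le(1-2\delta)^2$ and put
$$
h_\gamma(t)=t^2\Big(3-2t+\frac{\gamma}{1-2t}\Big),\qquad
a=\max\Big\{\delta,\frac{1-\gamma^{1/4}}2\Big\}.
$$
Let $H_\gamma$ be the continuous function that equals $h_\gamma$ on $[\delta,a]$, is linear on $[0,\delta]$ and on $[a,1/2]$, and has $H_\gamma(0)=0$ and $H_\gamma(1/2)=(1-\gamma)/2$. Let $G_\gamma=1/H_\gamma'$, extended to $[0,1]$ symmetrically about $1/2$. Its integral is
$$
K(\gamma)=\frac{2\delta^2}{h_\gamma(\delta)}+2\int_\delta^a\frac{dt}{h_\gamma'(t)}+\frac{(1-2a)^2}{1-\gamma-2h_\gamma(a)}, \tag{3}
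$$
where the last term is zero if $\gamma=0$.

**Theorem 2 (an interval of levels).** Suppose that Assumption 1 holds and the model is correct on $T_\delta$. Then
$$
\kappa(P,T_\delta)=\min_{0\le\gamma\le(1-2\delta)^2}K(\gamma),
$$
and $g=\|x\|G_\gamma(U)$ attains this value for a minimizing $\gamma$. The value does not depend on $P$ or $p$, and it is asymptotic to $\frac14\log(1/\delta)$ as $\delta\to0$.

Moreover, $g=\|x\|G_0(U)$ satisfies, for every $\tau\in T_\delta$,
$$
V_g(\tau)=K(0)V_{\rm Lopt}(\tau),\qquad
K(0)=\frac2{3-2\delta}+\frac13\log\frac{1-\delta}{\delta}. \tag{4}
$$

The endpoint $\gamma=(1-2\delta)^2$ gives $\pi^U$. The other endpoint gives the simple rule
$$
G_0(t)=\frac1{\delta(3-2\delta)}\quad(t\le\delta),\qquad
G_0(t)=\frac1{6t(1-t)}\quad(\delta<t\le1/2).
$$
The prices of these two rules, computed from the formulas above, are:

| $\delta$ | 0.1 | 0.05 | 0.01 | 0.001 |
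|---|---|---|---|---|
| $\pi^U$ | 2.78 | 5.26 | 25.25 | 250.25 |
| $G_0$ | 1.45 | 1.67 | 2.20 | 2.97 |

With $M$ levels, separate subsamples cost a factor $M$. For large $M$, about a quarter of this always suffices.

**Theorem 3 (finitely many levels).** If Assumption 1 holds and the model is correct on a set $T$ of $M$ levels, then $\kappa(P,T)\le(1+\sqrt M)^2/4$. No smaller bound holds for all such sets.

## 4 Universal subsampling under misspecification

### 4.1 Unrestricted distributions

The gains in Section 3 use the nesting of the sets $\{y<x^{\rm T}\beta(\tau)\}$. Without nesting they can vanish entirely, even on a very short interval of levels.

**Theorem 4 (minimaxity of $\pi^U$).** Let $p\ge2$, let $T\subset(0,1)$ be a closed interval of positive length, and put $B=\max_{\tau\in T}1/\{4\tau(1-\tau)\}$. For every $P$ satisfying Assumption 1, the choice $g=\|x\|$ has $\sup_{\tau\in T}r_g(\tau)\le B$. Over the same distributions,
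$$
\sup_P\kappa(P,T)=B.
$$
The supremum is unchanged if we require $E(xx^{\rm T})=I$ and smooth positive conditional densities.

In the worst case, therefore, knowing $P$ and every response gives no improvement over $\pi^U$.

### 4.2 Bounded conditional densities

The distributions behind Theorem 4 have very concentrated responses. A bound on the density limits how much the regression quantiles can cross.

**Theorem 5 (maximal inequality).** Suppose that $E(xx^{\rm T})$ is finite and nonsingular, $y$ lies in an interval of length $R$, and $f\le\Lambda/R$. For any choice of regression quantiles and any $0<t<1$,
$$
\Pr\{y<x^{\rm T}\beta(\tau)\text{ for some }\tau\le t\}
\le\Big[E\sup_{\tau\le t}F\{x^{\rm T}\beta(\tau)\mid x\}^{3/2}\Big]^{2/3}
\le\Big(\frac{9\Lambda t^2}{8}\Big)^{1/3}.
$$

This suggests replacing the rank $U$ by the most extreme level at which an observation is on the outer side of the hyperplane:
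$$
d(x,y)=\min\{\tau\in[\delta,1/2]:\ y\le x^{\rm T}\beta(\tau)\ \text{ or }\ y\ge x^{\rm T}\beta(1-\tau)\}. \tag{5}
$$
Put $g_0=\|x\|G_0(d)$. Under a correct model, $d=\max\{\delta,\min(U,1-U)\}$, so $g_0$ is the rule in (4).

Let $\mathcal P(\Lambda)$ be the class of distributions that satisfy Assumption 1 at all levels and the conditions of Theorem 5, and have $\|x\|_\infty\le1$.

**Theorem 6.**

(a) Under Assumption 1 on $T_\delta$, we have $\sup_{\tau\in T_\delta}r_{g_0}(\tau)\le3\mu_3/(2\delta)$. If the conditions of Theorem 5 also hold, then
$$
\sup_{\tau\in T_\delta}r_{g_0}(\tau)\le10\mu_3(\Lambda/\delta)^{1/3}.
$$

(b) There is an absolute constant $c>0$ such that, for $p\ge2$, $\Lambda\ge5$ and $0<\delta<1/2$,
$$
c\le\frac{\sup_{P\in\mathcal P(\Lambda)}\kappa(P,T_\delta)}{\min\{(\Lambda/\delta)^{1/3},\,1/\delta\}}\le10\sqrt p.
$$

(c) For each $p\ge2$, there is one $P\in\mathcal P(40)$ such that $\kappa(P,T_\delta)\ge c\,\delta^{-1/3}/\log^2(1/\delta)$ for all small $\delta$.

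**Remark 1.** The lower bounds come from a quadratic regression with a few low outliers on one side. To balance the outliers, a low regression quantile must cut a small cap from the other side of the parabola. This cap slides along the parabola as the level changes. The example also shows that Theorem 5 is sharp up to an absolute constant whenever $p\ge2$, $\Lambda\ge5$ and its bound is at most one.

**Remark 2.** Theorems 4 and 6 concern L-optimality, the criterion from which $\pi^U$ was derived. The lower bound in Theorem 2 also holds for A-optimality, as noted in its proof.

## 5 Two-step subsampling based on $g_0$

The function $g_0$ involves no densities, and a pilot subsample suffices to estimate it.

**Algorithm 1.**

- **Step 1.** Choose a finite grid in $[\delta,1/2]$ containing both endpoints. From a uniform subsample of size $n_0$, estimate $\beta(\tau)$ and $\beta(1-\tau)$ for each grid level $\tau$. Compute $\tilde d_i$ from (5), using these estimates and minimizing over the grid.
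- **Step 2.** Draw $n$ observations with replacement using $\pi_i\propto\|x_i\|G_0(\tilde d_i)$. Compute the weighted estimator $\tilde\beta(\tau)$ from this subsample at any desired $\tau\in T_\delta$.

**Theorem 7.** Fix $\delta$ and a distribution satisfying Assumption 1 on $T_\delta$. Suppose that $n_0,n\to\infty$, $n=o(N)$, and the mesh of the grid tends to zero. Then, for each $\tau\in T_\delta$,
$$
\sqrt n\,D(\tau)\{\tilde\beta(\tau)-\beta(\tau)\}\longrightarrow\mathbb N\{0,V_{g_0}(\tau)\}
$$
in distribution.

For bounded covariates, (4) and Theorem 6(a) show that the algorithm attains the optimal order in all three cases, without knowing which applies. These statements concern limiting covariance matrices at fixed $\delta$. We do not study levels that approach zero with $n$.

# Supplementary material

## S.1 Proofs of theorems

### S.1-1 Proof of Theorem 1

Write $\varphi_\tau=\|x\||\psi_\tau|/L(\tau)$ and $\varphi_\lambda=(\int\varphi_\tau^2\,d\lambda)^{1/2}$, so that $\Gamma(\lambda)=E\varphi_\lambda$.

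*Part (a).* By the Cauchy–Schwarz inequality,
$$
\int r_g\,d\lambda=E(g)E(\varphi_\lambda^2/g)\ge\Gamma(\lambda)^2.
$$
Hence $\kappa\ge\kappa':=\sup_\lambda\Gamma(\lambda)^2$.

For the converse, first let $T$ be finite. Take $\lambda$ maximizing $\Gamma$, and let $g=\varphi_\lambda$. The ratios $\varphi_\tau/g$ are bounded, so we may differentiate $\Gamma$ toward the point mass at $\tau$. This gives $E(\varphi_\tau^2/g)\le E(g)$, and therefore $r_g(\tau)\le\Gamma(\lambda)^2$.

For general $T$, apply this to increasing finite sets with dense union, and normalize the resulting functions to have mean one. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Call the limit $g$. Convexity of the reciprocal and Fatou's lemma give $E(g)\le1$ and $E(\varphi_\tau^2/g)\le\kappa'$ on the dense set. If $\tau_k\to\tau$, then $\varphi_{\tau_k}\to\varphi_\tau$ almost surely. A second use of Fatou's lemma extends the bound to $T$.

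*Part (b).* For every $\pi$ and $\lambda$,
$$
\sup_{\tau\in T}\frac{{\rm tr}\,V_\pi(\tau)}{L(\tau)^2}
\ge\sum_i\frac{\varphi_{\lambda,i}^2}{N^2\pi_i}
\ge\Big(\frac1N\sum_i\varphi_{\lambda,i}\Big)^2.
$$
Apply the strong law along a sequence of $\lambda$ approaching the supremum in (2).

*Part (c).* Fix $\lambda$ with masses $\lambda_m$ at $\tau_m$. Stack the vectors $\lambda_m^{1/2}x\psi_{\tau_m}/L(\tau_m)$ into $\Phi$. Then $E\Phi=0$ and $\|\Phi\|=\varphi_\lambda>0$. Put
$$
s=\Phi/\|\Phi\|-E(\Phi/\|\Phi\|),\qquad dP_\theta=(1+\theta^{\rm T}s)\,dP.
$$
Under $P_\theta$, the gradient of the objective at $\beta(\tau)+b$ is
$$
D(\tau)b-E(x\psi_\tau s^{\rm T})\theta+o(\|b\|+\|\theta\|).
$$
By convexity, the stacked vectors $\lambda_m^{1/2}D(\tau_m)\{\beta_{P_\theta}(\tau_m)-\beta(\tau_m)\}/L(\tau_m)$ therefore equal $J\theta+o(\|\theta\|)$. Here $J=E(\Phi s^{\rm T})$, and ${\rm tr}\,J=\Gamma(\lambda)$.

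Given the past, the score of a draw is $s/(1+\theta^{\rm T}s)$ minus its conditional mean. Since $s$ is a unit vector plus a constant, the conditional mean squared norm of this score is at most $1+O(\|\theta\|)$, uniformly in $g_i$. The scores are martingale differences, so the total information has trace at most $n\{1+O(\|\theta\|)\}$.

Give $\theta$ a smooth prior on the ball of radius $k/\sqrt n$, with information trace $Cn/k^2$. We use the van Trees argument (Gill and Levit, 1995). Let $S$ be the gradient in $\theta$ of the log joint density of $\theta$ and the draws. For any estimator $Z$ of finite risk, integration by parts gives $E\{(Z-J\theta)^{\rm T}S\}={\rm tr}\,J$. Thus
$$
nE\|Z-J\theta\|^2\ge\frac{\Gamma(\lambda)^2}{1+o(1)+C/k^2}.
$$
The linearization error is $o(n^{-1/2})$, and the largest risk is at least its average over $\lambda$ and the prior. Let $n\to\infty$, then $k\to\infty$, and use (2). ∎

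### S.1-2 Proof of Theorem 2

*Reduction to one dimension.* Given $g$, put $G(U)=E(g\mid U)$. Since $x$ and $U$ are independent,
$$
E(\|x\|^2/g\mid U)\ge(E\|x\|)^2/G(U),
$$
with equality if $g$ is $\|x\|$ times a function of $U$. So it suffices to consider $g=\|x\|G(U)$. The inequality also holds with $\|D(\tau)^{-1}x\|$ in place of $\|x\|$, which gives the claim in Remark 2.

Let $H(t)=\int_0^t1/G$. Direct calculation gives $V_g(\tau)=r_g(\tau)V_{\rm Lopt}(\tau)$, where
$$
r_g(\tau)=\Big(\int_0^1G\Big)\frac{(1-\tau)^2H(\tau)+\tau^2\{H(1)-H(\tau)\}}{4\tau^2(1-\tau)^2}. \tag{S.1}
$$
By scaling, $\kappa$ is the infimum of $\int G$ subject to the fraction in (S.1) being at most one on $T_\delta$. These constraints are convex in $G$ and invariant under reflection about $1/2$, so we may take $G$ symmetric.

The constraint at $1/2$ says that $H(1)=1-\gamma$ for some $\gamma\in[0,1)$. Since $4(1-\tau)^2-1=(1-2\tau)(3-2\tau)$, the constraints become
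$$
H(0)=0,\qquad H(1/2)=(1-\gamma)/2,\qquad H\le h_\gamma\ \text{ on }[\delta,1/2). \tag{S.2}
$$
If $\gamma>(1-2\delta)^2$, then $\int G\ge1/H(1)>1/\{4\delta(1-\delta)\}$, which is worse than $\pi^U$. Fix $\gamma\le(1-2\delta)^2$. We verify that $H_\gamma$ is the taut string for (S.2).

*Feasibility and convexity.* The function $h_\gamma$ is convex on $[0,1/2)$, and
$$
h_\gamma'(t)=2t(1-t)\Big\{3+\frac\gamma{(1-2t)^2}\Big\},
$$
$$
h_\gamma(t)+\Big(\frac12-t\Big)h_\gamma'(t)-\frac{1-\gamma}2=\frac{\gamma-(1-2t)^4}{2(1-2t)}.
$$
If $a>\delta$, the last linear piece of $H_\gamma$, when present, is therefore tangent to $h_\gamma$. Hence $H_\gamma$ is convex and satisfies (S.2).

If $a=\delta$, that piece lies on or below the tangent at $\delta$, so (S.2) again holds. Convexity then amounts to $h_\gamma(\delta)/\delta\le1-\gamma$, which is equivalent to $\gamma\le(1-2\delta)^2$.

*Optimality.* For any $H$ satisfying (S.2), convexity of the reciprocal gives $G\ge G_\gamma-G_\gamma^2(H'-H_\gamma')$. Integrating by parts,
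$$
\int_0^{1/2}(G-G_\gamma)\ge\int_0^{1/2}(H-H_\gamma)\,d(G_\gamma^2)\ge0.
$$
The last inequality holds because $d(G_\gamma^2)$ is nonpositive and supported on $[\delta,a]$, where $H\le H_\gamma$. Since $K$ is continuous, the formula for $\kappa$ follows. For $\gamma=0$ every constraint is an equality, which proves (4).

*Asymptotics.* For fixed $\gamma<1$, we have $K(\gamma)/\log(1/\delta)\to1/(3+\gamma)$. Letting $\gamma\uparrow1$ gives the upper bound.

For the lower bound, note that $h_\gamma'(t)\le8t$ on $(\delta,a)$ and $1-\gamma\le1-(1-2a)^4\le8a$. Thus (3) gives
$$
K(\gamma)\ge\frac14\log\frac1\delta+\frac14\log a+\frac{(1-2a)^2}{8a}.
$$
The sum of the last two terms is bounded below on $(0,1/2]$. ∎

### S.1-3 Proof of Theorem 3

Let $\phi_m(t)=|\tau_m-I(t<\tau_m)|/\{2\tau_m(1-\tau_m)\}$. Then $\chi_m=\phi_m-1/2$ is nonnegative and has integral $1/2$. Take $G=1/2+M^{-1/2}\sum_m\chi_m$. By the Cauchy–Schwarz inequality,
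$$
\phi_m^2\le G\,(1/2+\sqrt M\chi_m).
$$
For $g=\|x\|G(U)$, it follows that
$$
r_g(\tau_m)=\int G\int\phi_m^2/G\le(1+\sqrt M)^2/4.
$$

For sharpness, take $\tau_m=\epsilon^m$ and $\lambda$ uniform. Use $\phi_m=1/(2\epsilon^m)$ on $(\epsilon^{m+1},\epsilon^m)$, and $\phi_m\ge1/2$ for all $m$ on $(\epsilon,1)$. This gives
$$
\Gamma(\lambda)=\int_0^1\Big(\frac1M\sum_m\phi_m^2\Big)^{1/2}\ge(1-\epsilon)\frac{\sqrt M+1}2.
$$
Let $\epsilon\to0$. ∎

### S.1-4 Proof of Theorem 4

*Upper bound.* We have $\psi_\tau^2=|\psi_\tau|-\tau(1-\tau)$. For $g=\|x\|$ and $m=L(\tau)/E\|x\|$, this yields
$$
r_g(\tau)=\frac{m-\tau(1-\tau)}{m^2}\le\frac1{4\tau(1-\tau)}.
$$

*Balanced lines.* In this proof and that of Theorem 6, take $x=(1,u,\zeta^{\rm T})^{\rm T}$. Here $Eu=0$, and $\zeta$ consists of $p-2$ independent random signs, independent of $(u,y)$. By (1), a line $\ell$ is a regression quantile, with zero coefficients on $\zeta$, exactly when
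$$
E[uI\{y<\ell(u)\}]=0. \tag{S.3}
$$
Its level is $\Pr\{y<\ell(u)\}$, provided this lies in $(0,1)$.

*A configuration of points.* We claim that, for integers $0\le j\le k$ with $k\ge1$, there are $k$ points with distinct abscissae and a random nonvertical line such that:

- the line takes finitely many values and avoids the points;
- exactly $j$ points are below the line;
- each point is below the line with probability $j/k$.

Use induction on $k$. The cases $j=0$ and $j=k$ are trivial.

If $0<j\le k/2$, start from the configuration for $(j,k-j)$. Add $j$ points to the right of all old points and above all old lines. A sufficiently steep line has exactly the new points below it. Choose this line with probability $j/k$, and otherwise use the old random line. An old point is then below with probability $(1-j/k)\,j/(k-j)=j/k$.

If $k/2<j<k$, reflect the configuration for $(k-j,k)$ in the horizontal axis. This proves the claim.

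*Turning the lines into regression quantiles.* Take $\tau_0=j/k$ in the interior of $T$. After an affine change of the abscissa, the points $(u_i,y_i)$ satisfy $u_i\in[\epsilon,\epsilon+\epsilon^2]$. Give the $u_i$ masses $p_i\propto1/u_i$ with total $1-\epsilon^2$, so that $p_iu_i$ has a common value $\omega$. Put mass $\epsilon^2$ at $u_0=-k\omega/\epsilon^2$.

Then $Eu=0$. As $\epsilon\to0$, we have $p_i\to1/k$, $Eu^2\to1$ and $E|u|\to0$.

At $u_i$, let $y$ be normal with mean $y_i$ and variance $\sigma^2$. At $u_0$, let $y$ be normal with the same variance and with mean $-Y$ or $Y$, with probabilities $\tau_0$ and $1-\tau_0$. Assumption 1 holds.

Consider one of the lines $\ell$, and let $S$ be the set of points below it. Let $c_-<0<c_+$ be the vertical shifts at which it first meets a point. Choose $Y$ larger than all values $|\ell(u_0)+c|$, for all the lines and all $c\in[c_-,c_+]$. Write $z_i(c)=\Pr\{y<\ell(u_i)+c\mid u_i\}$. As $\sigma\to0$, uniformly in this range of $c$,
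$$
E[uI\{y<\ell(u)+c\}]=\omega\Big\{\sum_{i=1}^kz_i(c)-j\Big\}+o(1).
$$
For small $\sigma$, this is negative at $c_-$ and positive at $c_+$. It therefore has a root $c_\sigma$, and $\ell+c_\sigma$ is a regression quantile.

We next show that $z_i(c_\sigma)\to I(i\in S)$. Along any convergent subsequence, $c_\sigma$ stays away from at least one of $c_-$ and $c_+$. So either $z_i\to1$ for all $i\in S$, or $z_i\to0$ for all $i\notin S$. Since $\sum_i z_i\to j$, each statement implies the other.

The level of $\ell+c_\sigma$ thus tends to $\sum_{i\in S}p_i+\epsilon^2\tau_0$. This is close to $\tau_0$, and so interior to $T$, for small $\epsilon$.

*The price.* Let $\lambda$ be the distribution of the level induced by the random line. Let $\sigma\to0$ and then $\epsilon\to0$. We obtain $\|x\|\to\sqrt{p-1}$ in $L^1$, and $L(\tau)\to2\tau_0(1-\tau_0)\sqrt{p-1}$ on the support of $\lambda$. Also, in probability,
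$$
\int\psi_\tau^2\,d\lambda\to\tau_0(1-\tau_0)^2+(1-\tau_0)\tau_0^2=\tau_0(1-\tau_0).
$$
Hence $\Gamma(\lambda)^2\to1/\{4\tau_0(1-\tau_0)\}$. Rescaling $u$ to have variance one gives $E(xx^{\rm T})=I$ and leaves this limit unchanged. Take the supremum over rational $\tau_0$ in the interior of $T$. ∎

### S.1-5 Proof of Theorem 5

Shift $y$ so that $0\le y\le R$. Put
$$
Z_\tau=F\{x^{\rm T}\beta(\tau)\mid x\},\qquad q(\tau)=E(x)^{\rm T}\beta(\tau).
$$
Equation (1) says that $E(xZ_\tau)=\tau E(x)$. In particular $EZ_\tau=\tau$. It also gives
$$
\tau q(\tau)=E[x^{\rm T}\beta(\tau)I\{y<x^{\rm T}\beta(\tau)\}]\ge0,
$$
$$
(1-\tau)q(\tau)=E[x^{\rm T}\beta(\tau)I\{y\ge x^{\rm T}\beta(\tau)\}]\le(1-\tau)R.
$$
Thus $0\le q\le R$.

Take levels $0<\tau_0<\dots<\tau_m=t$, and let $\Delta_k$ denote the increment from $\tau_{k-1}$ to $\tau_k$. The function $F(\cdot\mid x)$ is nondecreasing and $(\Lambda/R)$-Lipschitz, so
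$$
E(\Delta_kZ)^2\le\frac\Lambda R\,E\{(\Delta_kZ)\,x^{\rm T}\Delta_k\beta\}=\frac\Lambda R\,\Delta_k\tau\,\Delta_kq. \tag{S.4}
$$
In particular $q$ is nondecreasing, as is known from Bassett and Koenker (1982). Hence $\sum_k\Delta_kq\le R$.

We combine (S.4) with $EZ_\tau=\tau$ by the interpolation used in one-dimensional Gagliardo–Nirenberg inequalities. Convexity gives $\Delta_k(Z^{3/2})\le\frac32Z_{\tau_k}^{1/2}|\Delta_kZ|$. Applying the Cauchy–Schwarz inequality twice,
$$
\begin{aligned}
E\max_kZ_{\tau_k}^{3/2}
&\le\tau_0+\frac32\sum_k\Big(\tau_k\,\frac\Lambda R\,\Delta_k\tau\,\Delta_kq\Big)^{1/2}\\
&\le\tau_0+\frac32\Big(\Lambda\sum_k\tau_k\Delta_k\tau\Big)^{1/2}.
\end{aligned}
$$
Choose nested partitions with $\tau_0\to0$ and mesh tending to zero, whose coefficient vectors become dense in $\{\beta(\tau):\tau\le t\}$. The right side tends to $(9\Lambda/8)^{1/2}t$. Monotone convergence and continuity of $F(\cdot\mid x)$ prove the second inequality of the theorem.

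The probability in the theorem equals $E\sup_{\tau\le t}Z_\tau$, so the first inequality is Jensen's. ∎

### S.1-6 Proof of Theorem 6

*Upper bounds.* We have $1/(6d)\le G_0(d)\le1/(2d)$. We also have
$$
|\psi_\tau|\,d\le\tau(1-\tau)\qquad(\tau\in T_\delta).
$$
Indeed, for $\tau\le1/2$, either $|\psi_\tau|=1-\tau$ and $d\le\tau$, or $|\psi_\tau|=\tau$ and $d\le1/2$. The case $\tau>1/2$ is symmetric.

It follows that $E(\psi_\tau^2\|x\|^2/g_0)\le6\tau(1-\tau)L(\tau)$. Since $\|x\|\ge1$, we have $L(\tau)\ge2\tau(1-\tau)$. Therefore
$$
r_{g_0}(\tau)\le3E(g_0)\le\tfrac32E(\|x\|/d).
$$
The first bound in (a) follows from $d\ge\delta$.

Apply Theorem 5 to $y$ and to $-y$, and use Hölder's inequality. This gives $E\{\|x\|I(d\le t)\}\le2\mu_3(9\Lambda t^2/8)^{1/3}$. As $\Lambda\ge1$,
$$
E(\|x\|/d)=2E\|x\|+\int_\delta^{1/2}\frac{E\{\|x\|I(d\le t)\}}{t^2}\,dt
\le6\mu_3\Big(\frac{9\Lambda}{8\delta}\Big)^{1/3}.
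$$
This proves (a). The upper bound in (b) follows from $\mu_3\le\sqrt p$.

*The example.* Use the covariates of S.1-4, with $u$ uniform on $[-1,1]$. Fix $0<w\le1$. Let $\nu$ be a bounded nonnegative function on $[1/4,1]$, with at most countably many discontinuities and $\int\nu<1$.

- If $u>0$, let $y$ be uniform on $[u^2,u^2+w]$.
- If $u<0$, do the same with probability $1-\int\nu$. Otherwise let $y=2uW-W^2$, where $W$ is independent of $u$ and has density proportional to $\nu$. Call such an observation an outlier.

Outliers lie on tangents to the parabola $y=u^2$, strictly below the parabola. Since $|\partial y/\partial W|\ge1/2$, we have
$$
-3\le y\le2,\qquad f\le\max(1/w,\,2\sup\nu).
$$

To check Assumption 1(b), suppose a regression quantile missed the interior of the strip $u^2\le y\le u^2+w$, $|u|\le1$. One side of it would then contain only outliers, all with $u<0$. This contradicts (S.3) and $Eu=0$. So the line crosses the strip over an interval of $u$, and $D(\tau)$ is positive definite.

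Such a line is not tangent to $y=u^2$. It therefore meets the discontinuities of $f(\cdot\mid u)$, which lie on two parabolas and countably many tangents, for only countably many $u$.

*Its regression quantiles.* For $v\in[1/4,1/2]$ and $0<r\le1/4$, consider the line
$$
\ell(u)=2uv-v^2+r^2.
$$
The non-outliers below it form a cap $C$ contained in $\{|u-v|<r\}$. By symmetry $E(u\mid C)=v$, and
$$
\Pr(C)=\frac12\int_{-r}^r\min\Big(1,\frac{r^2-s^2}w\Big)ds\ge\min\Big(\frac r2,\frac{3r^3}{8w}\Big). \tag{S.5}
$$
An outlier is below $\ell$ exactly when $(v-W)(v+W-2u)<r^2$. This holds if $W\ge v$ and fails if $W\le v-2r^2$.

Let $0<\theta\le1/200$, and put $r_\theta=\max\{2\theta,(8w\theta/3)^{1/3}\}$, which is at most $1/4$. Suppose that an interval $\mathcal I\subset[1/4,1/2]$ satisfies
$$
\int_v^1\nu=\theta\quad\text{and}\quad\nu=0\text{ on }(v-2r_\theta^2,v),\qquad\text{for all }v\in\mathcal I, \tag{S.6}
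$$
where $\nu$ is extended by zero. For $v\in\mathcal I$ and $r\le r_\theta$, the outliers below $\ell$ have probability $\theta/2$ and contribute $-\theta/4$ to (S.3).

By (S.5) and continuity, some $r\le r_\theta$ gives $\Pr(C)=\theta/(4v)$, which lies in $[\theta/2,\theta]$. Then (S.3) holds. So $\ell$ is the regression quantile at level
$$
\frac\theta2+\frac\theta{4v}\in[\theta,3\theta/2].
$$

Choose $J\ge|\mathcal I|/(2r_\theta)$ values of $v$ in $\mathcal I$, spaced $2r_\theta$ apart. Their caps are disjoint. Let $\lambda$ be uniform on the corresponding levels. We have $\sqrt{p/2}\le\|x\|\le\sqrt p$, and so $L(\tau)\le3\sqrt p\,\theta$ at these levels. Restricting the expectation in (2) to the caps gives
$$
\Gamma(\lambda)\ge J\cdot\frac\theta2\cdot\frac{\sqrt{p/2}\,(1-3\theta/2)}{3\sqrt{pJ}\,\theta}\ge\Big(\frac J{80}\Big)^{1/2}.
$$
Thus, whenever $\delta\le\theta$,
$$
\kappa(P,T_\delta)\ge\frac{|\mathcal I|}{160\,r_\theta}. \tag{S.7}
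$$

*Part (b).* For $\delta\le1/200$, take $w=5/\Lambda$, $\theta=\delta$ and $\mathcal I=[1/4,1/2]$. Let $\nu$ equal $2\delta$ on $[1/2,1]$ and zero elsewhere. Then $P\in\mathcal P(\Lambda)$ and (S.6) holds, so (S.7) gives the lower bound. For larger $\delta$, use $\kappa\ge1$.

The union of the caps has probability at least $J\theta/2\ge\theta/(16r_\theta)$. This has order $\min\{1,(\Lambda\theta^2)^{1/3}\}$. Taking $\theta=\min(2t/3,1/200)$ proves the sharpness claim in Remark 1.

*Part (c).* Take $w=1$. For each $k\ge4$, divide $[1/2-1/k,\,1/2-1/(k+1)]$ into thirds. Let $\nu$ spread mass $2^{-k}$ uniformly over the first third, and let it vanish outside these first thirds. Then $\sup\nu\le4$, so $P\in\mathcal P(40)$.

For large $k$, the middle third is longer than $2r_\theta^2$ with $\theta=2^{-k}$. The last third therefore satisfies (S.6). Choose $k$ with $\delta\le2^{-k}<2\delta$. By (S.7), $\kappa(P,T_\delta)$ is at least an absolute constant times $2^{k/3}/k^2$. ∎

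### S.1-7 Proof of Theorem 7

The pilot objective is convex in $b$ and linear in $\tau$. After centering, it converges in probability, uniformly on compact sets of $(b,\tau)$. Uniqueness and continuity of $\beta(\tau)$ then make the pilot estimator uniformly consistent on $T_\delta$.

Fix $t\in[\delta,1/2]$. The indicators $I(\tilde d_i\le t)$ and $I(d_i\le t)$ can differ only if $y_i$ is within $\eta\|x_i\|$ of
$$
\max_{\delta\le\tau\le t}x_i^{\rm T}\beta(\tau)\quad\text{or}\quad\min_{\delta\le\tau\le t}x_i^{\rm T}\beta(1-\tau).
$$
Here $\eta=o_P(1)$ accounts for the pilot error and the mesh. The density bound and the law of large numbers give
$$
\frac1N\sum_i\|x_i\|\,|I(\tilde d_i\le t)-I(d_i\le t)|=o_P(1).
$$
Both $G_0$ and $1/G_0$ are uniform limits of linear combinations of such indicators. Hence $V_\pi(\tau)\to V_{g_0}(\tau)$ in probability. Since $G_0$ is bounded away from zero and infinity,
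$$
\max_i\frac{\|x_i\|}{N\pi_i}=O_P(1). \tag{S.8}
$$

The rest follows the convexity argument of Wang and Ma (2021), with (1) in place of a correct model. Put $e_i=y_i-x_i^{\rm T}\beta(\tau)$ and $a_i=x_i^{\rm T}b/\sqrt n$. Then
$$
\rho_\tau(e_i-a_i)-\rho_\tau(e_i)=-a_i\psi_{\tau,i}+R_i,\qquad
0\le R_i\le|a_i|I(|e_i|\le|a_i|).
$$
The centered subsample objective is therefore
$$
-b^{\rm T}S_n+\sum_{i=1}^n\frac{R_i^*}{N\pi_i^*},\qquad
S_n=\frac1{\sqrt n}\sum_{i=1}^n\frac{x_i^*\psi_{\tau,i}^*}{N\pi_i^*}.
$$

Condition on the full data and the pilot. By (1), the conditional mean of $S_n$ is $O_P(\sqrt{n/N})$. By (S.8) and the Lindeberg theorem, $S_n$ converges in distribution to $\mathbb N\{0,V_{g_0}(\tau)\}$.

The remainder has conditional mean $(n/N)\sum_{i=1}^NR_i$. This has expectation tending to $b^{\rm T}D(\tau)b/2$ and variance $O(\sqrt n/N)$, by Assumption 1. By (S.8), the terms of the remainder are uniformly $O_P(n^{-1/2})$. They are nonnegative, so its conditional variance is also $O_P(n^{-1/2})$.

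For each $b$, the objective is thus $-b^{\rm T}S_n+b^{\rm T}D(\tau)b/2+o_P(1)$. For convex objectives, such an expansion implies that every minimizer is $D(\tau)^{-1}S_n+o_P(1)$ (Hjort and Pollard, 2011). ∎
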